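\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newenvironment{pf}{\par\noindent{\bf Proof}:\ }{\hspace*{\fill}$\bigtriangledown$\par\medskip}

\begin{document}

\title{Predictor-corrector CBF control with any number of agents -- closed-loop feasibility and collision avoidance under fast sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Predictor-Corrector for Collision Avoidance (PCCA) policy, every agent solves a Control Barrier Function (CBF) quadratic program for the whole group and applies only its own part of the solution. Jankovic, Santillo, and Wang proved that these programs are feasible at every admissible state. For more than two agents, they left open whether the applied controls keep the state admissible, even approximately. We answer this for any number of double integrators that start from an admissible state, sample synchronously, share their tuning, and measure everyone's state and previous acceleration exactly.

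Let $\tau$ be the sample time or, if a filter is used, its time constant. For globally Lipschitz baseline controllers, any fixed finite horizon, and small $\tau$, the original PCCA stays feasible and violates the barriers by at most $\Oh(\tau)$. One agent may be non-responsive, with acceleration growing at most linearly in the state. With a forgetting factor and a speed-limiting constraint added, we obtain feasibility, bounded accelerations, and an explicit $\Oh(\tau)$ bound for all time. This requires small $\tau$, bounded and rate-limited baseline controls, and that a non-responsive agent keep strictly within the limit. Two examples delimit the results. With four agents, the instantaneous constraint error can be of order $\sqrt{\tau}$. Without forgetting, and with one non-responsive agent, a violation of fixed depth can occur however fast the sampling is.
\end{abstract}

\section{Introduction}
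\noindent
Vehicles and robots that share a space can often see one another but cannot exchange plans. Control Barrier Functions (CBF) \cite{ames} turn collision avoidance into linear constraints on the accelerations, to be enforced by a quadratic program (QP). Each constraint involves two agents, and neither of them controls the other.

A common remedy is to give each agent a fixed share of every constraint \cite{borrmann,wang}, at the risk of infeasible local QPs. Recent work improves their feasibility by computing the shares centrally \cite{sah} or by negotiating them over a communication network \cite{li}. Other designs build a backup maneuver into the barrier \cite{xu}, or approximate a centralized filter by fast local dynamics \cite{dallanese}.

The Predictor-Corrector for Collision Avoidance (PCCA) of Santillo and Jankovic \cite{sj} needs no shares and no messages. Each agent optimizes the accelerations of all the agents, and then corrects its model of the others by what it observes. In the five-agent simulations of Jankovic, Santillo, and Wang \cite{jsw}, PCCA performed about as well as a centralized controller. It has since been used for highway merging \cite{merge}.

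Two kinds of guarantee are available for PCCA. Proposition 1 of \cite{jsw} states that its QP, like the Centralized and the Complete Control Set (CCS) QPs, is feasible in the admissible set $\C^*$. This concerns the virtual controls computed by one agent. The applied controls come from different QPs and can take the state out of $\C^*$, so the proposition gives neither continued feasibility nor collision avoidance. The closed-loop guarantees of \cite{sj} are for two agents. Assuming bounded signals, its Theorem 2 bounds the constraint error by a multiple of the sample time, and its Proposition 1 treats a non-responsive second agent on a finite horizon. Both rely on the explicit solution of a QP with one constraint. The extension to more agents is suggested in \cite{sj} and recorded as unproved in \cite[Sec.~IV]{jsw}. We know of no later proof.

This paper strengthens the feasibility result of \cite{jsw} to closed-loop feasibility and collision avoidance for any number of agents. We assume synchronous sampling, common tuning, and exact measurements of all agents. The guarantees hold for a small enough correction time $\tau$, with a radius margin of order $\tau$. Theorem \ref{th:finite} covers the original policy with globally Lipschitz baseline controllers on a finite horizon. Theorem \ref{th:all} covers a version with forgetting and actuation limits for all time, when the baseline controls are bounded and rate-limited. Neither theorem assumes that the QPs stay feasible or that the internal states stay bounded. Both allow one non-responsive agent whose acceleration is suitably restricted.

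The proofs rest on two observations. First, the observed accelerations cancel when the internal states of two agents are subtracted, and what is left is nonexpansive. Second, the prediction error is essentially $\tau$ times the derivative of an internal state. Its accumulated effect is therefore of order $\tau$ even when the error itself is larger. This distinction is needed: we show that the instantaneous bound of \cite{sj} is false for four agents.

Section \ref{sec:model} reviews the model and the policy. Section \ref{sec:feas} extends feasibility beyond $\C^*$. Section \ref{sec:pair} analyzes two agents inside an arbitrary group, and Section \ref{sec:main} closes the loop. Section \ref{sec:ex} contains the two counterexamples.

\medskip\noindent
{\bf Notation:} $\|\cdot\|$ is the Euclidean norm. A vector $z\in(\R^d)^N$ has blocks $z_1,\ldots,z_N$, and $E_iz$ is $z$ with every block except the $i$-th set to zero. A quantity is $\Oh(\eps)$ if its norm is at most a constant times $\eps$. We use $1/0=\infty$.

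\section{Agent Model and the PCCA Policy Reviewed}\label{sec:model}
\noindent
There are $N\ge2$ agents, each a ball of radius $r_0$ in $\R^d$, with dynamics
\[ \dot p_i=v_i,\qquad \dot v_i=u_i . \]
The joint state is $x=(p,v)$. The sample time is $\Delta$, and every agent holds its acceleration $u_i(k)$ on $[t_k,t_{k+1})$, where $t_k=k\Delta$. Fix $r\ge2r_0>0$ and $\lambda_1,\lambda_2>0$, and let $l_1=\lambda_1+\lambda_2$ and $l_0=\lambda_1\lambda_2$. With $\xi_{ij}=p_i-p_j$ and $v_{ij}=v_i-v_j$, define
\[ h_{ij}=\|\xi_{ij}\|^2-r^2,\qquad \psi_{ij}=\dot h_{ij}+\lambda_1h_{ij}=2\xi_{ij}^Tv_{ij}+\lambda_1h_{ij}. \]
The second-order barrier constraint \cite{nguyen,jsw} is $F_{ij}\ge0$, where
\begin{equation}\label{F}
F_{ij}(x,u)=\dot\psi_{ij}+\lambda_2\psi_{ij}=a_{ij}+2\xi_{ij}^T(u_i-u_j),\qquad
a_{ij}=2\|v_{ij}\|^2+2l_1\xi_{ij}^Tv_{ij}+l_0h_{ij}.
\end{equation}
For $\eps\ge0$ we set
\[ \C^*_\eps=\{x:\ \psi_{ij}\ge-\eps,\ \lambda_1h_{ij}\ge-\eps\ \ \forall i\ne j\}. \]
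The admissible set of \cite{jsw} is $\C^*=\C^*_0$. No two agents overlap in $\C^*_\eps$ if the radius margin satisfies
\begin{equation}\label{margin} r^2-4r_0^2\ge\eps/\lambda_1 . \end{equation}

We use two sets of joint accelerations:
\begin{align*}
K(x)&=\{z:\ F_{ij}(x,z)\ge0\ \ \forall i\ne j\},\\
K_{\bar v}(x)&=\{z\in K(x):\ \|z_i+\lambda_1v_i\|\le\lambda_1\bar v\ \ \forall i\}.
\end{align*}
The first is the one in \cite{jsw}. The second will limit speeds and accelerations. Its extra constraints are convex quadratic, and we keep the name QP for the resulting program. Below, $K_k$ is either $K(x(t_k))$ or $K_{\bar v}(x(t_k))$, with the same choice for all agents.

Agent $i$ has a private baseline control $u_{0i}$ and keeps estimates $w^i=(w_{i1},\ldots,w_{iN})$, with $w_{ii}=0$.

\medskip\noindent
{\bf PCCA QP} (for agent $i$): Find the minimizer $u^*_{i1},\ldots,u^*_{iN}$ of
\[ \|u_{ii}-u_{0i}\|^2+\sum_{j\ne i}\|u_{ij}\|^2\quad\text{subject to}\quad (u_{i1}+w_{i1},\ldots,u_{iN}+w_{iN})\in K_k . \]
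Apply $u_i=u^*_{ii}$ and, for $j\ne i$, update
\begin{equation}\label{upd}
w_{ij}(k+1)=\theta\big[(1-\beta)w_{ij}(k)+\beta\,(u_j(k)-u^*_{ij}(k))\big],\qquad
\beta=\frac{\Delta}{\tau},\quad \theta=\frac1{1+\gamma\Delta}.
\end{equation}

The parameters $\tau\ge\Delta$ and $\gamma\ge0$ are common to all agents, and $x(t_k)$ and $u_j(k)$ are measured exactly. The policy of \cite{sj,jsw} has $\gamma=0$. Its unit-delay version is $\tau=\Delta$, and its sampled low-pass version is $\tau>\Delta$. Taking $\gamma>0$ adds forgetting, a device borrowed from the leakage modification in adaptive control \cite{ioannou}. An agent that runs this policy is called \emph{responsive}.

It is convenient to write the policy as a projection. Let
\[ y^i=w^i+E_iu_0,\qquad z^i=(u^*_{ij}+w_{ij})_{j=1}^N,\qquad \sigma^i=z^i-y^i . \]
The optimal cost is $\|z^i-y^i\|^2$, and $z^i$ is the Euclidean projection of $y^i$ onto $K_k$. Whenever this closed convex set is nonempty, $z^i$ exists, is unique, and satisfies (see, e.g., \cite{bc})
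\begin{equation}\label{vi} (y^i-z^i)^T(z-z^i)\le0\qquad\forall z\in K_k . \end{equation}
Since $u_i=z^i_i$, the update (\ref{upd}) can be written for all blocks, including the $i$-th, as
\begin{equation}\label{int} w^i(k+1)=\theta\big[w^i(k)+\beta\,(u(k)-z^i(k))\big]. \end{equation}

\section{Feasibility Outside the Admissible Set}\label{sec:feas}
\noindent
The constraint sets of the Centralized, CCS, and PCCA QPs in \cite{jsw} are translates of $K(x)$. That paper shows that proportional braking, $z=-\lambda_1v$, is feasible in $\C^*$. Outside $\C^*$ we add a small dilation to the braking. That full actuation permits a separating input is elementary and is also noted in \cite{sah}. What we need is a bound on its size.

\begin{proposition}\label{pr:feas}
(a) $K(x)$ is nonempty if and only if $a_{ij}\ge0$ for every pair with $\xi_{ij}=0$. In particular, the three QPs have unique solutions whenever the centers are distinct.

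(b) If $x\in\C^*_\eps$ and $\eps\le\lambda_1r^2/2$, then $-\lambda_1v+(\lambda_2\eps/r^2)\,p\in K(x)$.

(c) Let $\|v_i\|\le\bar v$ for all $i$, and let $R=r+6\bar v/\lambda_1$. If $x\in\C^*_\eps$ and $\eps\le r^2\bar v/(2NR)$, then $-\lambda_1v+e\in K(x)$ for some $e$ with $e_1=0$ and $\|e_i\|\le\lambda_2\eps NR/r^2$ for all $i$.
\end{proposition}

\begin{pf}
(a) If $\xi_{ij}=0$, the constraint reads $a_{ij}\ge0$. For all other pairs, $F_{ij}(x,cp)=a_{ij}+2c\|\xi_{ij}\|^2$ is positive for large $c$.

(b) For every $e$, (\ref{F}) gives
\begin{equation}\label{brake}
F_{ij}(x,-\lambda_1v+e)=2\|v_{ij}\|^2+\lambda_2\psi_{ij}+2\xi_{ij}^T(e_i-e_j).
\end{equation}
Let $c=\lambda_2\eps/r^2$. We have $\psi_{ij}\ge-\eps$ and $\|\xi_{ij}\|^2\ge r^2/2$, so (\ref{brake}) is nonnegative when $e_i-e_j=c\,\xi_{ij}$.

(c) The assumption implies $\eps\le\lambda_1r^2/2$. Connect two agents when their distance is at most $R$. Choose a root in each connected component, with agent 1 the root of its own. Let $e_i$ be $c$ times the displacement of agent $i$ from its root. Then $e_1=0$ and $\|e_i\|\le cNR\le\lambda_2\bar v/2$. Pairs within a component are handled as in (b).

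If $\|\xi_{ij}\|\ge r$ and $\|v_{ij}\|\le V$, then
\begin{equation}\label{far}
\psi_{ij}\ge\|\xi_{ij}\|\big(\lambda_1(\|\xi_{ij}\|-r)-2V\big).
\end{equation}
For a pair in different components, we take $V=2\bar v$ and obtain $\psi_{ij}\ge2\bar v\|\xi_{ij}\|$. The last term of (\ref{brake}) is at least $-2\lambda_2\bar v\|\xi_{ij}\|$, so again $F_{ij}\ge0$.
\end{pf}

\section{Constraint Adherence for Two Agents in a Group}\label{sec:pair}
\noindent
We first compare the internal states of two responsive agents. The argument is of the kind used to compare two solutions of a sweeping process \cite{moreau}. It applies here because both agents project onto the same set and observe the same $u$.

\begin{lemma}\label{le:D}
Let $i\ne j$ be responsive, and let $D=y^i-y^j$ and $q=(E_i-E_j)u_0$. If $K_k\ne\emptyset$, then
\begin{equation}\label{D} \|D(k+1)\|\le\theta\|D(k)\|+\|q(k+1)-\theta q(k)\|, \end{equation}
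whatever the other agents do. Moreover, $\|w_{ij}\|\le\|D\|+\|u_{0j}\|$.
\end{lemma}

\begin{pf}
Let $\zeta=z^i-z^j$. Apply (\ref{vi}) for agent $i$ with $z=z^j$ and for agent $j$ with $z=z^i$. The sum of the two inequalities is $\|\zeta\|^2\le D^T\zeta$. Hence
\[ \|D-\beta\zeta\|^2\le\|D\|^2-\beta(2-\beta)\|\zeta\|^2\le\|D\|^2 . \]
Now subtract (\ref{int}) for agent $j$ from (\ref{int}) for agent $i$. The vector $u(k)$ cancels, and $w^i-w^j=D-q$, so
\[ D(k+1)=\theta\big(D(k)-\beta\zeta(k)\big)+q(k+1)-\theta q(k). \]
This proves (\ref{D}). The last claim holds because the $j$-th block of $D$ is $w_{ij}-u_{0j}$.
\end{pf}

The next lemma shows that a bounded $w_{ij}$ protects the pair $(i,j)$, even if it never converges. For bounds $V,A,W$, define
\begin{equation}\label{eps}
\begin{gathered}
R=r+\frac{3V}{\lambda_1},\qquad M=6VA+2l_1(V^2+RA)+2l_0RV,\\
\eps(V,A,W)=\frac{\tau W\big(6V+(2\gamma+4\lambda_2)R\big)+\Delta M}{\lambda_2}.
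\end{gathered}
\end{equation}
Because $\Delta\le\tau$, the last quantity is $\Oh(\tau)$.

\begin{lemma}\label{le:h}
Let $\lambda_1\Delta\le1$, let agent $i$ be responsive, and let $K_k\ne\emptyset$ for $k<n$. Let $j$ be any other agent, with $h_{ij}(0)\ge0$ and $\psi_{ij}(0)\ge0$. Suppose that $\|v_{ij}\|\le V$ and $\|u_i-u_j\|\le A$ on $[0,t_n)$, and that $\|w_{ij}(k)\|\le W$ for $k\le n$. Then, with $\eps=\eps(V,A,W)$,
\begin{equation}\label{adh} \psi_{ij}(t)\ge-\eps,\qquad \lambda_1h_{ij}(t)\ge-\eps\qquad\forall t\in[0,t_n]. \end{equation}
\end{lemma}

\begin{pf}
We drop the subscript $ij$ and let $w(t)$ be the piecewise linear interpolation of $w_{ij}(k)$. Suppose $\psi(t')<0$, and let $s$ be the last time before $t'$ at which $\psi=0$. By (\ref{far}), $\|\xi\|\le r+2V/\lambda_1$ on $[s,t']$.

Take $t\in[s,t']$ with $t_k<t<t_{k+1}$. Since $\lambda_1\Delta\le1$, we have $\|\xi\|\le R$ on $[t_k,t]$. On that interval the inputs are constant, and
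\[ \dot F=6v^T(u_i-u_j)+2l_1\big(\|v\|^2+\xi^T(u_i-u_j)\big)+2l_0\xi^Tv \]
is bounded by $M$ in absolute value. By (\ref{int}), the prediction error is
\[ u_j(k)-z^i_j(k)=\tau\dot w(t)+\tau\gamma\,w(t_{k+1}). \]
Using $F(x(t_k),z^i(k))\ge0$ and $u_i=z^i_i$, we obtain
\begin{align*}
F(x(t),u(k))&\ge-2\xi(t_k)^T\big(\tau\dot w(t)+\tau\gamma\,w(t_{k+1})\big)-\Delta M\\
&\ge-2\tau\,\xi(t)^T\dot w(t)-\tau W(4V+2\gamma R)-\Delta M .
\end{align*}
The second step uses $\|\xi(t)-\xi(t_k)\|\le V\Delta$ and $\|\dot w\|\le2W/\Delta$.

The term with $\dot w$ need not be small. We remove it by a near-identity change of variable, as in averaging \cite{khalil}. Let $\varphi=\psi+2\tau\xi^Tw$. Almost everywhere on $[s,t']$,
\[ \dot\varphi+\lambda_2\varphi=F+2\tau\xi^T\dot w+2\tau(v+\lambda_2\xi)^Tw\ge-c,\qquad
c=\tau W(6V+2\gamma R+2\lambda_2R)+\Delta M . \]
Since $\varphi(s)\ge-2\tau RW\ge-c/\lambda_2$, it follows that $\varphi(t')\ge-c/\lambda_2$. Therefore $\psi(t')\ge-c/\lambda_2-2\tau RW=-\eps$. Finally, $\dot h+\lambda_1h\ge-\eps$ and $h(0)\ge0$ give $\lambda_1h\ge-\eps$.
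\end{pf}

To combine the lemmas we use the following bounds for a responsive agent:
\begin{equation}\label{UL}
\|u_{0i}(k)\|\le U,\qquad \|u_{0i}(k+1)-u_{0i}(k)\|\le L\Delta,\qquad \|w^i(0)\|\le W_0 .
\end{equation}
Initializing the estimates at zero gives $W_0=0$.

\begin{theorem}\label{th:pair}
Let $\lambda_1\Delta\le1$ and $K_k\ne\emptyset$ for $k<n$. Let agents $i$ and $j$ be responsive and satisfy (\ref{UL}), with $h_{ij}(0)\ge0$ and $\psi_{ij}(0)\ge0$. Suppose that $\|v_{ij}\|\le V$ and $\|u_i-u_j\|\le A$ on $[0,t_n)$. Then, regardless of the number and the behavior of the other agents,
\begin{equation}\label{W}
\|w_{ij}(k)\|\le W:=2W_0+3U+2L\min\{t_n,1/\gamma\}\qquad\forall k\le n,
\end{equation}
and (\ref{adh}) holds with $\eps=\eps(V,A,W)$.
\end{theorem}

\begin{pf}
We have $q(k+1)-\theta q(k)=(1-\theta)q(k+1)+\theta(q(k+1)-q(k))$. Thus (\ref{D}) gives
\[ \|D(k+1)\|-\sqrt2U\le\theta\big(\|D(k)\|-\sqrt2U\big)+\sqrt2\,\theta L\Delta . \]
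Also $\|D(0)\|\le2W_0+\sqrt2U$ and $\Delta\sum_{m=1}^k\theta^m\le\min\{t_k,1/\gamma\}$. Hence
\[ \|D(k)\|\le2W_0+\sqrt2U+\sqrt2L\min\{t_k,1/\gamma\}. \]
The last claim of Lemma \ref{le:D} gives (\ref{W}), and Lemma \ref{le:h} gives (\ref{adh}).
\end{pf}

\begin{remark}\label{rm:tv}
For $\gamma=0$, summing (\ref{D}) shows that the term $2Lt_n$ in (\ref{W}) may be replaced by the sum of the total variations of $u_{0i}$ and $u_{0j}$. If these are finite, the bound for the original policy does not depend on the horizon. Note also that we have not used Lipschitz continuity of the QP solution in $x$, which \cite{jsw} leaves unsettled.
\end{remark}

\section{Closed-Loop Feasibility and Collision Avoidance}\label{sec:main}
\noindent
Theorem \ref{th:pair} takes feasibility and the bounds $V$ and $A$ as given, and it says nothing about a pair with a non-responsive member. We now remove these restrictions. A non-responsive agent can be tolerated because $K(x)$ is unchanged when the same vector is added to all the accelerations.

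\subsection{The original policy on a finite horizon}

\begin{theorem}\label{th:finite}
Fix $N$, $T>0$, $\gamma\ge0$, $x(0)\in\C^*$, and the initial estimates, and let $K_k=K(x(t_k))$. Let agents $2,\ldots,N$ be responsive. Let agent 1 either be responsive or apply arbitrary inputs with $\|u_1(k)\|\le c_1(1+\|x(t_k)\|)$, for a fixed $c_1$. Let the baseline controls be $u_{0i}(k)=\kappa_i(t_k,x(t_k))$, with $\kappa_i$ globally Lipschitz. Then there are $C,\tau^*>0$ such that, for all $0<\Delta\le\tau\le\tau^*$:
\begin{enumerate}
\item every QP with $t_k\le T$ is feasible and has a unique solution;
\item the controls and the estimates are bounded by $C$ on $[0,T]$;
\item $x(t)\in\C^*_{C\tau}$ for all $t\in[0,T]$.
\end{enumerate}
In particular, if $r>2r_0$, no two agents collide on $[0,T]$ when $\tau$ is small enough.
\end{theorem}

\begin{pf}
In this proof, $C$ denotes constants that do not depend on $\Delta$, $\tau$, $k$, or $n$. Take $\tau^*\le\min\{1,1/\lambda_1\}$ and let $\eps_0=\lambda_1r^2/2$. We argue by induction on $n$. Assume that $t_n\le T$ and that $x(t_k)\in\C^*_{\eps_0}$ for $k\le n$, which is true for $n=0$.

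By Proposition \ref{pr:feas}(b), each $K_k$ with $k\le n$ contains a point $\bar z(k)$ with $\|\bar z(k)\|\le C\|x(t_k)\|$. The closed loop is therefore defined up to $t_{n+1}$. For $k\le n+1$, let
\[ m_k=\max_{l\le k}\Big(1+\|x(t_l)\|+\max_{i,j\ \rm responsive}\|y^i(l)-y^j(l)\|\Big). \]
For responsive $i$ and $j$ we have $\|u_{0j}(k)\|\le Cm_k$ and, by Lemma \ref{le:D}, $\|w_{ij}(k)\|\le Cm_k$.

If agent 1 is not responsive, we must also bound $w_{i1}$. Let $k\le n$. For every $g\in\R^d$ we may take $z=z^i\pm(g,\ldots,g)$ in (\ref{vi}), so $\sum_j\sigma^i_j=0$. The Cauchy--Schwarz inequality then gives $\|\sigma^i_1\|\le\varrho\|\sigma^i\|$, with $\varrho=\sqrt{1-1/N}<1$. Since $z^i$ is the point of $K_k$ closest to $y^i$,
\[ \|\sigma^i\|\le\|y^i-\bar z\|\le\|w_{i1}\|+Cm_k . \]
As $u^*_{i1}=\sigma^i_1$, the update (\ref{upd}) yields
\[ \|w_{i1}(k+1)\|\le\big(1-\beta(1-\varrho)\big)\|w_{i1}(k)\|+\beta Cm_k . \]
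The right-hand side is a convex combination of $\|w_{i1}(k)\|$ and $Cm_k/(1-\varrho)$. Since $m_k\ge1$ is nondecreasing, $\|w_{i1}(k)\|\le Cm_k$ for $k\le n+1$, with a new constant.

In either case $\|y^i(k)\|\le Cm_k$. For $k\le n$ this gives $\|z^i(k)\|\le\|y^i\|+\|y^i-\bar z\|\le Cm_k$, and so $\|u(k)\|\le Cm_k$. It follows that $\|x(t)-x(t_k)\|\le C\Delta m_k$ on $[t_k,t_{k+1}]$. The Lipschitz property of the $\kappa_i$ and $1-\theta\le\gamma\Delta$ now give $\|q(k+1)-\theta q(k)\|\le C\Delta m_k$. By (\ref{D}),
\[ m_{k+1}\le(1+C\Delta)m_k,\qquad\text{hence}\qquad m_{n+1}\le m_0e^{C(T+1)} . \]

Thus the velocities, controls, and estimates are bounded up to $t_{n+1}$, uniformly in $\Delta$, $\tau$, and $n$. Every pair has a responsive member, so Lemma \ref{le:h} gives $x(t)\in\C^*_{C\tau}$ on $[0,t_{n+1}]$. Choosing $\tau^*$ with $C\tau^*\le\eps_0$ completes the induction. The last statement follows from (\ref{margin}).
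\end{pf}

The theorem includes the LQR baseline controllers of \cite{jsw}, with either the unit delay or the low-pass filter.

\subsection{Forgetting and actuation limits on an infinite horizon}
\noindent
Now fix $\gamma>0$, a speed limit $\bar v>0$, and $\delta\in(0,\lambda_1\bar v]$. Define
\[ \bar u=2\lambda_1\bar v,\qquad W_1=2W_0+3U+2L/\gamma,\qquad G=N\bar u(\bar u+W_1). \]
Let $W=W_1$ if all agents are responsive, and $W=\bar u+3G/\delta$ otherwise. In both cases $W\ge W_1$. Let $\eps=\eps(2\bar v,2\bar u,W)$ be given by (\ref{eps}), so that $R=r+6\bar v/\lambda_1$.

\begin{theorem}\label{th:all}
Let $K_k=K_{\bar v}(x(t_k))$, $x(0)\in\C^*$, and $\|v_i(0)\|\le\bar v$ for all $i$. Let agents $2,\ldots,N$ be responsive. Let agent 1 either be responsive or apply arbitrary inputs with $\|u_1(k)+\lambda_1v_1(t_k)\|\le\lambda_1\bar v-\delta$. Suppose that the responsive agents satisfy (\ref{UL}), and that $\tau$ is small enough that
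\begin{equation}\label{small}
\lambda_1\Delta\le1,\qquad \eps\le\frac{r^2}{2NR}\min\Big\{\bar v,\frac{\delta}{\lambda_2}\Big\}.
\end{equation}
Then every QP is feasible and has a unique solution. For all $t\ge0$ and $k\ge0$,
\[ x(t)\in\C^*_\eps,\qquad \|v_i(t)\|\le\bar v,\qquad \|u_i(k)\|\le\bar u,\qquad \|w_{ij}(k)\|\le W . \]
If (\ref{margin}) holds, no two agents ever overlap.
\end{theorem}

\begin{pf}
Assume that the QPs were feasible for $k<n$ and that the bounds on $x$, $v$, and $w$ hold up to $t_n$. This is true for $n=0$.

\emph{Feasibility.} By (\ref{small}) and Proposition \ref{pr:feas}(c), $-\lambda_1v+e\in K(x(t_n))$ for some $e$ with $e_1=0$ and $\|e_j\|\le\delta/2$. This point belongs to $K_n$.

\emph{Speeds and accelerations.} Every agent satisfies $\|u_i(n)+\lambda_1v_i(t_n)\|\le\lambda_1\bar v$, so $\|u_i(n)\|\le\bar u$. For $0\le s\le\Delta$,
\[ v_i(t_n+s)=(1-\lambda_1s)v_i(t_n)+s\big(u_i(n)+\lambda_1v_i(t_n)\big), \]
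which has norm at most $\bar v$.

\emph{Estimates.} For responsive $i$ and $j$, Theorem \ref{th:pair} gives $\|w_{ij}(k)\|\le W_1$ for $k\le n+1$. Suppose agent 1 is not responsive, and write $w=w_{i1}(n)$ and $z=z^i(n)$. The vectors $u_1$ and $z_1$ lie in one ball of diameter $\bar u$. If $\|w\|\le3G/\delta$, then (\ref{int}) gives $\|w_{i1}(n+1)\|\le W$. Otherwise, let
\[ g=u_1+\lambda_1v_1+\frac{\delta}{2}\frac{w}{\|w\|},\qquad \bar z=-\lambda_1v+e+(g,\ldots,g). \]
Since $\|e_j+g\|\le\lambda_1\bar v$, we have $\bar z\in K_n$. Let $\tilde y=y^i-E_1y^i$. The blocks of $z-\tilde y$ have norm at most $\bar u+W_1$, and those of $\bar z-z$ have norm at most $\bar u$. By (\ref{vi}),
\[ w^T(u_1-z_1)+\frac\delta2\|w\|=w^T(\bar z_1-z_1)\le(z-\tilde y)^T(\bar z-z)\le G . \]
Together with (\ref{int}) and $\beta\bar u^2\le G$, this gives
\[ \|w_{i1}(n+1)\|^2\le\|w\|^2+\beta\big(3G-\delta\|w\|\big)\le\|w\|^2\le W^2 . \]

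\emph{Barriers.} Lemma \ref{le:h} now applies to every pair on $[0,t_{n+1}]$, with $V=2\bar v$ and $A=2\bar u$. It gives $x(t)\in\C^*_\eps$ there and completes the induction.
\end{pf}

\begin{remark}
Any bounded Lipschitz feedback of the agent's own state, such as a saturated LQR, satisfies the first two bounds in (\ref{UL}). Indeed, the proof bounds the speed and acceleration on $[t_n,t_{n+1}]$ before it uses $u_0(n+1)$, so $L$ can be taken as $\bar v+\bar u$ times the Lipschitz constant. When all agents are responsive, $\eps$ does not depend on $N$, and (\ref{small}) asks for $\tau$ of order $1/N$. The constants have not been optimized, and we do not claim that they certify the tuning used in the simulations of \cite{jsw}.
\end{remark}

\begin{remark}
Two non-responsive agents cannot be allowed. Let them approach a responsive agent symmetrically from opposite sides, and let that agent start at rest with zero baseline control and zero estimates. By symmetry and uniqueness of the QP solution, it stays at rest until it is hit or its QP becomes infeasible.
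\end{remark}

\section{Limits of the Guarantees}\label{sec:ex}
\noindent
Both examples use the original unit-delay policy, that is, $\tau=\Delta$ and $\gamma=0$, with $r=1$. In this case (\ref{int}) reads
\begin{equation}\label{delay} y^i(k)=u(k-1)-\sigma^i(k-1)+E_i\big(u_0(k)-u_0(k-1)\big). \end{equation}

\subsection{The instantaneous constraint error}
\noindent
For two responsive agents with bounded signals, $F_{12}\ge-\Oh(\Delta)$ at every sample after the first \cite{sj}. In \cite[Sec.~IV]{jsw} the authors report finding no multi-agent case in which this accuracy is lost. The following is such a case. It also shows that the order of $\eps$ in Theorem \ref{th:finite} cannot be improved.

\begin{proposition}\label{pr:sqrt}
There is a closed-loop equilibrium of four responsive agents, with $x\in\C^*$, that has the following property. If two of the baseline controls are ramped at unit rate, then at $k=\lfloor\Delta^{-1/2}\rfloor$, as $\Delta\to0$,
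\[ F_{23}(x(t_k),u(k))=-\big(\tfrac43+o(1)\big)\sqrt\Delta,\qquad \psi_{23}(t_k)=-\big(\tfrac23+o(1)\big)\Delta . \]
\end{proposition}

\begin{pf}
The agents are on a line, at rest at $-\frac32,-\frac12,\frac12,\frac32$. Let $u_0(k)=(-t_k,1,-1,t_k)$, and choose the initial estimates so that
\[ y^1(0)=y^4(0)=(0,1,-1,0),\qquad y^2(0)=(0,1,0,-1),\qquad y^3(0)=(1,0,-1,0). \]
The data are symmetric under reflection, so it suffices to follow agents 2 and 4.

The constraint for neighbors is $z_{j+1}-z_j\ge c_j$, where $c_j=-a_{j,j+1}/(2\|\xi_{j,j+1}\|)$ is initially zero. Let $g_2=(0,-1,1,0)$ and $g_3=(0,0,-1,1)$ be the normals for $j=2,3$. A feasible $z$ is the projection of $y$ if $z-y$ is a nonnegative combination of the normals of active constraints. Hence $z^i(0)=0$ for all $i$, with $\sigma^2(0)=g_2+g_3$ and $\sigma^4(0)=g_2$. Without the ramps this is an equilibrium.

We claim that, for small $\Delta$ and $k\le\Delta^{-1/2}$,
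\[ u(k)=(-t_k,\alpha_k,-\alpha_k,t_k),\qquad \sigma^2(k)=(1-\alpha_k)g_2+\mu_kg_3,\qquad \sigma^4(k)=\mu'_kg_2, \]
with $0\le\alpha_k\le t_k$. This holds for $k=0$ with $\mu_0=\mu'_0=1$. Assume it holds before sample $k$, and let $s=t_{k-1}$. The speeds and displacements at $t_k$ are at most $s\sqrt\Delta$, so $c_j=\Oh(s\sqrt\Delta)$. Consider
\begin{gather*}
z^2=(-s,\ \alpha_k,\ \alpha_k+c_2,\ \alpha_k+c_2+c_3),\qquad z^4=(-s,\ -c_2/2,\ c_2/2,\ t_k),\\
\alpha_k=\frac{s-2c_2-c_3}{3}=\frac s3\big(1+\Oh(\sqrt\Delta)\big).
\end{gather*}
Both points satisfy the constraints for neighbors. They satisfy the other constraints because those have $a_{ij}\ge3l_0-o(1)$. By (\ref{delay}), $z^2-y^2$ and $z^4-y^4$ have the claimed form, with
\[ \mu_k=\mu_{k-1}+z^2_4-s\ge\mu_{k-1}-t_{k-1},\qquad \mu'_k=\mu'_{k-1}+\alpha_{k-1}+c_2/2\ge\mu'_{k-1}-\Oh(\Delta). \]
Thus $\mu_k\ge1-k^2\Delta/2\ge1/2$ and $\mu'_k\ge1-\Oh(\sqrt\Delta)$. All coefficients are positive and the corresponding constraints are active. So $z^2$ and $z^4$ are the projections, which proves the claim.

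At $k=\lfloor\Delta^{-1/2}\rfloor$ we have $F_{23}=-2\|\xi_{23}\|(2\alpha_k+c_2)$ with $\alpha_k=(\frac13+o(1))\sqrt\Delta$. Also $v_2=-v_3=\Delta\sum_{l<k}\alpha_l=(\frac16+o(1))\Delta$ and $h_{23}=\Oh(\Delta^{3/2})$. The two formulas follow.
\end{pf}

\subsection{Windup without forgetting}
\noindent
In the next example, agent 3 watches agents 1 and 2 move in contact for a long time, and its estimates grow to order $1/\Delta$. When agent 2 leaves, agent 3 predicts that agent 1 will follow, and it moves into the space that agent 1 still occupies.

\begin{proposition}\label{pr:windup}
Consider three agents in the plane, with agent 1 non-responsive. There is $c>0$ such that, for every small $\Delta$, some solution with $x(0)\in\C^*$ reaches $h_{13}\le-c$ at a time of order $1/\Delta$. Up to that time the QPs are feasible. The states, the accelerations, and the constants in (\ref{UL}) are bounded independently of $\Delta$. The same holds with $K_{\bar v}$ in place of $K$, for a sufficiently large fixed $\bar v$.
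\end{proposition}

\begin{pf}
We prescribe a motion, use its accelerations as the baseline controls, and show that the QPs never alter them. Let $\eta>0$ be small and $\Delta\le\eta^2$. The constants in $\Oh(\cdot)$ do not depend on $\eta$ or $\Delta$.

\emph{The motion.} Let $t^*=1/\Delta$. Let $f_2$ equal $-\Delta/2$ until $t^*$, rise to $4\eta$ on $[t^*,t^*+1]$, and then stay constant. Let $f_3$ equal $\eta$ until $t^*+1$, fall to $-\eta$ on $[t^*+1,t^*+2]$, and then stay constant. Both transitions are scaled copies of a fixed smooth monotone step. For $j=2,3$, solve
\[ \ddot H_j+l_1\dot H_j+l_0H_j=f_j,\qquad H_j(0)=\Delta,\quad \dot H_j(0)=0 . \]
For $t\ge-1$, $H_j$ and its first four derivatives are $\Oh(\eta)$. By exponential stability, there is $T_0\ge2$, independent of $\eta$ and $\Delta$, with $H_3(t^*+T_0)\le-2\eta/(3l_0)$. We work on $[0,t^*+T_0]$. Identify the plane with $\mathbb C$ and put
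\[ X_1=\im e^{\im t},\qquad X_2=\big(\im+\sqrt{1+H_2}\big)e^{\im t},\qquad X_3=\big(\im-\sqrt{1+H_3}\big)e^{\im t}. \]
These points lie on a line with direction $e^{\im t}$. Along the curves, $h_{1j}=H_j$, $F_{1j}=f_j$, and $F_{23}=3l_0+\Oh(\eta)$. The component of each $\dddot X_j$ along $e^{\im t}$ is $1+\Oh(\eta)$. With $X_j^\pm=X_j(t_k\pm\Delta/2)$, define
\[ p_j(t_k)=\frac{X_j^++X_j^-}2,\qquad v_j(t_k)=\frac{X_j^+-X_j^-}\Delta,\qquad u_j(k)=\frac{v_j(t_{k+1})-v_j(t_k)}\Delta . \]
This is an exact trajectory of the sampled double integrator. Up to $\Oh(\Delta^2)$, the three quantities equal $X_j(t_k)$, $\dot X_j(t_k)$, and $\ddot X_j(t_k+\Delta/2)$. In particular, $x(0)\in\C^*$ and $h_{13}(t^*+T_0)\le-c$, with $c=\eta/(2l_0)$.

Set $u_{0i}=u_i$ for $i=2,3$, and $w_{ij}(0)=u_j(-1)$ for $j\ne i$. Then (\ref{UL}) holds with constants independent of $\Delta$. Let $\hat u^i(k)$ be $u(k-1)$ with its $i$-th block replaced by $u_i(k)$. At the state $x(t_k)$, Taylor expansion gives
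\begin{equation}\label{hat}
\begin{aligned}
F_{12}(\hat u^3)&=f_2+\Oh(\eta\Delta),& F_{12}(\hat u^2)&=f_2+2\Delta+\Oh(\eta\Delta),\\
F_{13}(\hat u^i)&=f_3+\Oh(\Delta),& F_{23}(\hat u^i)&=3l_0+\Oh(\eta).
\end{aligned}
\end{equation}

\emph{Reduced QPs.} Suppose for now that agent 3 enforces only $F_{12}\ge0$ and agent 2 enforces only $F_{13}\ge0$. Neither constraint involves the agent that enforces it, so both agents apply their baseline controls. For either agent, let $F$ be the enforced constraint, $\xi$ the displacement in it, and $\nu_k$ its unit normal at sample $k$. Then $\sigma^i(k)=\mu_k\nu_k$ and, by (\ref{delay}), $y^i(k)=\hat u^i(k)-\mu_{k-1}\nu_{k-1}$. Here $\mu_{-1}=0$ and
\begin{equation}\label{mu}
\mu_k=\max\Big\{0,\ \chi_k\mu_{k-1}-\frac{F(\hat u^i)}{2\sqrt2\|\xi\|}\Big\},\qquad \chi_k=\nu_k^T\nu_{k-1}\in[1-\Delta^2,1].
\end{equation}

For agent 3 and $t_k\le t^*$, (\ref{hat}) shows that $-F(\hat u^3)/(2\sqrt2\|\xi\|)$ lies in $[\Delta/6,\Delta/5]$. There are $\lfloor\Delta^{-2}\rfloor+1$ such samples. Thus $\mu_k$ is positive, and at the last of them it lies between $1/(10\Delta)$ and $1/\Delta$. Each of the remaining $\Oh(1/\Delta)$ samples changes it by $\Oh(\eta)$. For small $\eta$ it therefore stays positive. For agent 2, $\mu_k=0$ while $t_k\le t^*+1$. For both agents, $\mu_k=\Oh(1/\Delta)$ throughout.

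\emph{The omitted constraints hold.} Write
\[ z^i=\hat u^i+s_k\nu_k-\mu_{k-1}(\nu_{k-1}-\chi_k\nu_k),\qquad s_k=\mu_k-\chi_k\mu_{k-1}. \]
The last term of $z^i$ is $\Oh(1)$, and its blocks are perpendicular to $\xi$. The agents are collinear up to $\Oh(\Delta^2)$, so this term changes each constraint by $\Oh(\Delta^2)$. By (\ref{mu}), $|s_k|\le|F(\hat u^i)|/(2\sqrt2\|\xi\|)=\Oh(\eta)$. Hence $F_{23}(z^i)>0$ for both agents.

For agent 3 we have $\mu_k>0$, so $s_k\nu_k$ shifts the predicted acceleration of agent 1 towards agent 2 by $F_{12}(\hat u^3)/(4\|\xi_{12}\|)$. Therefore
\[ F_{13}(z^3)=f_3+f_2/2+\Oh(\eta^2)\ge\eta-\Oh(\eta^2)>0 . \]
For agent 2 and $t_k\le t^*+1$ we have $z^2=\hat u^2$, and $F_{12}(z^2)\ge3\Delta/2-\Oh(\eta\Delta)>0$. Later, $f_2=4\eta$ and $|f_3|\le\eta$, so
\[ F_{12}(z^2)\ge4\eta-\eta/2-\Oh(\eta^2)>0 . \]
The solutions of the reduced QPs are thus feasible for the full QPs, and so they solve them. They are bounded independently of $\Delta$, so they also lie in $K_{\bar v}$ for a large fixed $\bar v$.
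\end{pf}

Consequently, Theorem \ref{th:all} has no counterpart for $\gamma=0$ with a margin that vanishes as $\tau\to0$.

\section{Conclusions}
\noindent
Feasibility of the PCCA QP at admissible states \cite{jsw} extends to closed-loop feasibility and collision avoidance for any number of agents, given a small enough $\tau$ and a radius margin of order $\tau$. Under the stated conditions on the baseline controls and on at most one non-responsive agent, this holds for the original policy on finite horizons. It holds for all time once forgetting and actuation limits are added. The instantaneous two-agent bound does not extend to four agents, and forgetting cannot be dropped from the all-time result when one agent is non-responsive.

We have not determined whether forgetting is needed when all agents are responsive and their baseline controls have infinite total variation (see Remark \ref{rm:tv}). Our analysis also requires all responsive agents to use the same constraint set, so it does not cover a limited sensing range. It makes no claim about liveness.

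\end{document}
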